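# Sharp Thresholds for Prediction-Powered Data Fusion under an Unknown Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A small randomized trial can borrow from a large, confounded observational study (OBS) through a prediction-powered correction, which requires the density ratio between the two covariate laws. For the average treatment effect, estimating this ratio nonparametrically costs exactly what the correction saves. We show that the conditional average treatment effect (CATE), given $s$ of $d$ covariates, behaves differently. Let the CATE have smoothness $\alpha>s/2$ and the ratio smoothness $\beta$, with no smoothness of the covariate densities and no restriction on the confounding. For a trial of size $n$ and an OBS of size $N\gg n$, we find the asymptotic minimax risk, including its constant, on both sides of a sharp threshold. If $\beta>\alpha$ and $N\gg n^\kappa$, where
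$$\kappa=\frac1{2\alpha+s}\max\Big\{\frac{d(2\alpha-s)}{2\beta-s},\ \frac s2+\frac{\alpha d}{2\beta}\Big\},$$
the risk is the same as with a known ratio. If $\beta<\alpha$, or if $\beta>\alpha$ and $N\ll n^\kappa$, it is the same as with the trial alone. A new learner, Spectral Fusion, attains the bound by learning from the OBS in which directions to borrow.

## 1 Introduction

A randomized controlled trial (RCT) gives unconfounded treatment effects from few units. An observational study (OBS) has many units, whose treatment may be confounded. Jung and Yang (2026) combine the two with a prediction-powered inference (PPI) correction, which averages a predicted effect over the OBS covariates in place of the trial covariates. This paper determines when that correction still helps once the density ratio $r_0$ between the covariate laws must be estimated.

Their work raises this question in three places. Their loss for the conditional average treatment effect (CATE) is not orthogonal to the ratio (their Prop. 3). Their calibrated ratio leaves an error of order $n^{-1/2}$ in each sieve coefficient, which is the order of the noise that the correction removes (their Prop. 6). In their experiments on the average treatment effect (ATE), the correction stops helping under a covariate shift (their App. B.3).

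With a nonparametric ratio, semiparametric theory rules out any first-order gain for the ATE. Each sieve coefficient of the CATE is a weighted ATE, so one might expect the same for the CATE. We show that the whole gain can survive. Our contributions are:

1. **A sharp threshold** in the smoothness of the ratio and the size of the OBS. The exact minimax constant is the known-ratio constant on one side and the trial-only constant on the other, with no logarithmic gap (Sec. 3).
2. **A CATE learner**, Spectral Fusion (SF), that reaches the threshold. It replaces the scalar weight of the correction by a projection learned from close pairs of OBS units, and it can be tuned without knowing the smoothness (Sec. 4).
3. **Matching lower bounds** for all estimators. They show how a smooth ratio and a rough OBS density can together imitate a change in the CATE (Sec. 3.3).

Section 2 gives the model, Sections 3 and 4 the results, and Section 5 examples. All proofs are in the appendix.

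### 1.1 Related Work

**Finite-dimensional targets.** Unlabeled covariates from the same population remove the part of the variance due to approximation error (Chakrabortty and Cai, 2018; Azriel et al., 2022). PPI uses them with an arbitrary prediction (Angelopoulos et al., 2023). Zou et al. (2026) and Li et al. (2026) study PPI with estimated weights under covariate shift.

**Function-valued targets.** Abrevaya et al. (2015) and Semenova and Chernozhukov (2021) estimate the CATE given a subset of the covariates from one sample. Gu and Xia (2024) and Su et al. (2026) develop prediction-powered nonparametric regression. Exact minimax constants go back to Pinsker (1980) and, for heteroscedastic regression, Efromovich and Pinsker (1996).

The closest work is Jung and Yang (2026), whose Prop. 5 bounds the drift of the correction by the $L^2$ error of the ratio. At the usual rate $n^{-\beta/(2\beta+d)}$, a bound of this kind certifies the full gain only when $\beta>\alpha d/s$. We lower this requirement to $\beta>\alpha$ and find the OBS size that it takes. We know of no earlier lower bound on the minimax constant for this problem.

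**Table 1.** Related results. A dash marks a one-sample problem.

| Work | Function-valued target | Ratio estimated | Exact minimax constant for a function |
|---|:-:|:-:|:-:|
| Efromovich and Pinsker (1996) | ✓ | – | ✓ |
| Gu and Xia (2024) | ✓ | × | × |
| Zou et al. (2026) | × | ✓ | × |
| Jung and Yang (2026) | ✓ | ✓ | × |
| This paper | ✓ | ✓ | ✓ |

**Borrowed tools.** The shrinkage weights and the Gaussian prior are Pinsker's. That an undersmoothed nuisance fit becomes accurate after partial averaging is the principle of partial means (Newey, 1994). The determinant identities in Sec. 4.1 are due to van der Vaart (1965) and Dereziński et al. (2022). Pair statistics with projection kernels, and mixtures whose two nuisance functions share random signs, come from Robins et al. (2008, 2009); see also Kennedy et al. (2024).

## 2 Background and Setting

We observe independent i.i.d. samples of $(X,A,Y)$, of size $n$ from the trial law $P_R$ and of size $N$ from the OBS law $P_O$. Throughout, $n\to\infty$ and $N/n\to\infty$. The covariates are $X=(V,W)\in[0,1)^s\times[0,1)^{d-s}$ with $1\le s<d$. Effects are to be reported as a function of $V$.

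Let $\mu_R(x,a)\triangleq\mathbb E_R[Y\mid X=x,A=a]$ and $\tau_0\triangleq\mu_R(\cdot,1)-\mu_R(\cdot,0)$. We use the CATE risk of Jung and Yang (2026), $\mathcal R_0(t)\triangleq\mathbb E_R\{t(V)-\tau_0(X)\}^2$. Its minimizer is our target,
$$\tau_V(v)\triangleq\mathbb E_R[\tau_0(X)\mid V=v].$$

The symbol $\|\cdot\|$ denotes the Euclidean, operator, or Lebesgue $L^2$ norm. On a unit cube of any dimension, viewed as a torus, the functions $\zeta_k(x)\triangleq\cos(2\pi k^\top x)+\sin(2\pi k^\top x)$ with integer vectors $k$ form an orthonormal basis, and $\zeta_k^2+\zeta_{-k}^2=2$. The Sobolev seminorm is $|t|_\alpha^2\triangleq\sum_k|k|^{2\alpha}\langle t,\zeta_k\rangle^2$.

Fix $\alpha>s/2$, positive constants $\beta,L,M,\sigma,\eta$, and a known $B\ge\max(2,\sigma+\eta)$.

**Assumption 1 (Trial).** Treatment is assigned with a known constant probability $e\in(0,1)$, independently of the covariates and potential outcomes. Also $Y=Y(A)$ and $|Y|\le B$.

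**Assumption 2 (Covariate domains).** The covariate densities satisfy $p_R\le B$ and $1/B\le p_O\le B$. In the trial, $V$ is uniform. The ratio $r_0\triangleq p_R/p_O$ satisfies $|r_0|_\beta\le M$.

**Assumption 3 (Effects).** We have $|\tau_V|_\alpha\le L$ and
$$\mathbb E_R\Big[\frac{\mathrm{Var}_R(Y\mid X,A=1)}{e}+\frac{\mathrm{Var}_R(Y\mid X,A=0)}{1-e}\Big]\le\sigma^2,\qquad\mathcal R_0(\tau_V)\le\eta^2 .$$
Each $\mu_R(\cdot,a)$ is within $L^2$ distance $1/\log\log n$ of a step function on the regular grid with $2\lceil\log n\rceil$ intervals per axis.

Thus $\sigma^2$ bounds the outcome noise, and $\eta^2$ bounds the effect heterogeneity that $V$ leaves unexplained. The last condition only makes $\mu_R$ consistently estimable; every Hölder ball satisfies it for large $n$. The densities may be rough, and the OBS law of $(A,Y)$ given $X$ is arbitrary.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Since $\mathcal R_0(t)-\mathcal R_0(\tau_V)=\|t-\tau_V\|^2$, the minimax excess risk is
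$$\mathfrak R_{n,N}\triangleq\inf_{\widehat\tau}\sup_{\mathcal P}\mathbb E\|\widehat\tau-\tau_V\|^2 .$$

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $h\triangleq n^{-1/(2\alpha+s)}$, $\ \varepsilon\triangleq h^\alpha$ | bandwidth and error scale; $n\varepsilon^2=h^{-s}$ |
| $\theta_k\triangleq\langle\tau_V,\zeta_k\rangle$ | CATE coefficients; $\theta_0$ is the ATE |
| $\zeta\triangleq(\zeta_k(V))_{\lvert k\rvert<T}\in\mathbb R^K$ | sieve with cutoff $T$; $\zeta^\top\zeta=K$ |
| $c_k\triangleq\{1-(\lvert k\rvert/T)^\alpha\}_+$ | Pinsker weights |
| $C$ | constant free of $n$, $N$, and the law in $\mathcal P$ |

For a regression $\widehat\mu$, the augmented inverse probability weighted score is
$$Z\triangleq\widehat\mu(X,1)-\widehat\mu(X,0)+\frac{A-e}{e(1-e)}\{Y-\widehat\mu(X,A)\}.$$
Randomization gives $\mathbb E_R[Z\mid X]=\tau_0(X)$.

**Lemma 1 (Pilot fits).** From $\lceil n/\log n\rceil$ trial units one can compute functions $\widehat\mu(x,a)$ and $\widetilde t(v)$, bounded by $2B$, with the following property. Let $\widehat g\triangleq\widehat\mu(\cdot,1)-\widehat\mu(\cdot,0)-\widetilde t$. For a new trial unit, uniformly on $\mathcal P$,
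$$\mathbb E(Z-\widetilde t)^2\le\sigma^2+\eta^2+o(1),\qquad\mathbb E(Z-\widetilde t-\widehat g)^2\le\sigma^2+o(1).$$

We write $\mathbb P_R$ for the average over the remaining trial units, and $f\triangleq\zeta\widehat g$ for the vector of predictions to be transported.

## 3 Limits of Fusion

### 3.1 Benchmarks and the ATE

For a variance $\gamma>0$, Pinsker's risk is
$$\Phi_n(\gamma)\triangleq\min_{T>0}\Big\{\frac{L^2}{T^{2\alpha}}+\frac{\gamma T^s}{n}\int_{\mathbb R^s}(1-|x|^\alpha)_+^2\,dx\Big\}.\tag{1}$$
It is a constant multiple of $(\gamma/n)^{2\alpha/(2\alpha+s)}\asymp\varepsilon^2$. The minimizer $T_n(\gamma)$ has order $1/h$.

**Proposition 1 (Benchmarks).** Among estimators that use only the trial, the minimax risk on $\mathcal P$ is $(1+o(1))\Phi_n(\sigma^2+\eta^2)$. Among estimators that use both samples and are told $r_0$, it is $(1+o(1))\Phi_n(\sigma^2)$.

A known ratio therefore divides the risk by $(1+\eta^2/\sigma^2)^{2\alpha/(2\alpha+s)}$. For the ATE, the corresponding gain disappears when the ratio is unknown. This is a form of the classical efficiency bound (Hahn, 1998), which we record for comparison.

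**Proposition 2 (No gain for the ATE).** For all $\beta,M>0$, the minimax mean squared error for $\theta_0$ on $\mathcal P$ is $(\sigma^2+\eta^2+o(1))/n$, with or without the OBS.

### 3.2 The Threshold for the CATE

For $\beta>\alpha$, define two lengths and two sample sizes:
$$b_1\triangleq h^{\frac{2\alpha-s}{2\beta-s}},\qquad b_2\triangleq h^{\alpha/\beta},\qquad N_1\triangleq b_1^{-d},\qquad N_2\triangleq(h^sb_2^d)^{-1/2}.$$
Then $N_\star\triangleq\max(N_1,N_2)=n^\kappa$, with $\kappa$ as in the abstract.

**Theorem 1 (Sharp threshold).** Under Assumptions 1–3:

(i) (Full gain.) If $\beta>\alpha$ and $N/N_\star\to\infty$, then $\mathfrak R_{n,N}\sim\Phi_n(\sigma^2)$.

(ii) (OBS too small.) If $\beta>\alpha$ and $N/N_\star\to0$, then $\mathfrak R_{n,N}\sim\Phi_n(\sigma^2+\eta^2)$.

(iii) (Ratio too rough.) If $\beta<\alpha$, or if $\beta=\alpha$ and $M>\eta L/(\sigma^2+\eta^2)$, then $\mathfrak R_{n,N}\sim\Phi_n(\sigma^2+\eta^2)$, however large $N$ is.

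The smoothness condition does not involve $d$. A larger dimension is paid for entirely with OBS units. If $\beta>\alpha$ and $\kappa\le1$, every OBS with $N\gg n$ gives the full gain. If $\kappa>1$, an OBS can be polynomially larger than the trial and still leave the minimax constant unchanged.

### 3.3 Three Obstructions

Each lower bound perturbs the trial law of $W$ given $V$ in a way that the OBS does not reveal. The appendix gives the constructions; their ideas are as follows.

If $\beta<\alpha$, the ratio can carry the perturbation by itself. If $\beta>\alpha$, it cannot, because it is nearly constant at the scale $h$. The perturbation must then come from a correlation between smooth bumps in $r_0$ and rough patterns in $p_O$.

When $N\ll N_2$, all small cubes above a given $v$ share one pattern, up to a random sign. Only two units in the same cube can reveal that pattern, and there are fewer such pairs than sieve coefficients.

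When $N\ll N_1$, each cube has its own random pattern, whose distribution does not depend on the target. The sign of the bump in $r_0$ favors patterns that resemble the desired perturbation. The OBS alone then contains no information about the target.

## 4 Fusion for the CATE

This section constructs SF. We split the OBS into one half $D^1$ and two quarters $D^2,D^3$.

### 4.1 Correcting within Cubes

Partition $[0,1)^d$ into cubes of side $H$, with $1/H$ an integer. On each cube $Q$, let $\phi\in\mathbb R^q$ be a basis of the polynomials of degree at most $\lfloor\beta\rfloor$, orthonormal under the uniform law on $Q$. Set $m\triangleq\lfloor NH^d/(10B)\rfloor$, and suppose $m\ge q$.

**Definition 1 (Cubewise correction).** If $Q$ contains fewer than $2m$ units of $D^1$, set $\mathcal Kf\triangleq0$ on $Q$. Otherwise let $\widehat G$ and $\widehat\Gamma$ be the averages of $\phi\phi^\top$ and $f\phi^\top$ over its first $m$ units. Let $\widehat G'$ be the average of $\phi\phi^\top$ over its next $m$ units. For $x\in Q$, set
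$$\mathcal Kf(x)\triangleq\frac{\det(\widehat G)f(x)-\widehat\Gamma\,\mathrm{adj}(\widehat G)\,\phi(x)}{\max\{\det\widehat G',\,B^{-2q}\}},\tag{2}$$
where $\mathrm{adj}$ is the adjugate. The correction is $U\triangleq\mathbb P_R\mathcal Kf$.

Up to a ratio of determinants, $\mathcal Kf$ is the residual of $f$ from its least-squares fit on the OBS. Thus $-U$ is a PPI correction with a Riesz estimator of the ratio in each cube. For $\beta<1$, it is post-stratification. The determinants remove the bias of inverting $\widehat G$, so $m$ may grow arbitrarily slowly.

Let $\Pi$ be the $L^2(P_O)$ projection onto these piecewise polynomials. For a function $\chi$, write $\mathcal A\chi\triangleq\mathbb E_O[\chi f]\in\mathbb R^K$.

**Proposition 3 (Drift of the correction).** Let $\mathcal F$ be generated by the pilot fits, the cube labels of $D^1$, and the matrices $\widehat G'$. There is an $\mathcal F$-measurable function $D$, constant on each cube, with $0\le D\le C$ and $\mathbb E\{1-D(x)\}^2\le C/m$, such that
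$$\mathbb E[\mathcal Kf\mid\mathcal F]=D(f-\Pi f),\qquad\mathbb E[U\mid\mathcal F]=\mathcal A\varrho,\qquad\varrho\triangleq D(r_0-\Pi r_0).$$

The drift $\mathcal A\varrho$ has norm at most $CMH^\beta$. The cubes must contain OBS units, so this bound is $o(\varepsilon)$ only if $N\gg b_2^{-d}$. The next step works with a smaller OBS.

### 4.2 Choosing the Directions

The possible drifts lie close to an ellipsoid with few long axes. We estimate those axes and do not borrow along them.

Let $H_j\triangleq2^{-j}H$. Let $\Pi_j(x,x')$ be the kernel of the Lebesgue $L^2$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on cubes of side $H_j$.

**Definition 2 (Borrowing projection).** For an integer $J\ge0$ and a threshold $\vartheta>0$, let
$$\widehat\Sigma\triangleq\frac1{|D^2||D^3|}\sum_{x\in D^2}\sum_{x'\in D^3}\ \sum_{0\le j<J}H_j^{2\beta}\,\Pi_j(x,x')\,f(x)f(x')^\top .$$
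Then $\Omega$ is the orthogonal projection onto the left singular vectors of $\widehat\Sigma$ whose singular values are at most $\vartheta$.

The matrix $\Omega$ takes the place of the scalar weight $\omega$ of Jung and Yang (2026).

**Proposition 4 (Drift after projection).** Let $\beta>s/2$ and
$$\nu\triangleq\sum_{0\le j<J}H_j^{2\beta}\Big(\frac KN+\frac K{N^2H_j^d}\Big)^{1/2}.$$
Then
$$\mathbb E\,\mathrm{rank}(\mathrm{Id}-\Omega)\le C\Big(\frac{H^{2\beta-s}}\vartheta+\frac{K\nu^2}{\vartheta^2}\Big),\qquad\mathbb E\|\Omega\mathcal A\varrho\|^2\le CM^2\Big(\vartheta+\frac{\nu^2}\vartheta+H_J^{2\beta}\Big).$$

At the tuning used for Thm. 1(i), $N\gg N_1$ makes $H^{2\beta-s}/K$ small relative to $\varepsilon^2$, and $N\gg N_2$ does the same for $\nu$. A suitable $\vartheta$ then removes the drift while discarding only $o(K)$ directions.

### 4.3 Algorithm and Risk

**Algorithm 1 (SF).** *Input:* both samples and $(\alpha,T,\beta,H,J,\vartheta)$.

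1. Compute the pilot fits of Lemma 1.
2. Compute $U$ by Def. 1 and $\Omega$ by Def. 2.
3. Set $\widehat\theta\triangleq\int\widetilde t\,\zeta\,dv+\mathbb P_R[\zeta(Z-\widetilde t)]-\Omega U$.
4. Return $\widehat\tau\triangleq\sum_{|k|<T}c_k\widehat\theta_k\zeta_k$.

Setting $\Omega=0$ gives the trial-only learner.

**Theorem 2 (Risk of SF).** Uniformly on $\mathcal P$,
$$\big(\mathbb E\|\widehat\tau-\tau_V\|^2\big)^{1/2}\le\Big(\frac{L^2}{T^{2\alpha}}+\frac{\sigma^2+o(1)}n\sum_kc_k^2\Big)^{1/2}+C\,\mathtt{rem}^{1/2},$$
where
$$\mathtt{rem}\triangleq\frac{H^{-s}}n+\frac K{nm}+\frac KN+\frac{\mathbb E\,\mathrm{rank}(\mathrm{Id}-\Omega)}n+\mathbb E\|\Omega\mathcal A\varrho\|^2 .$$

The ratio model has $qH^{-d}$ parameters, which may exceed $n$, yet it costs the trial only $H^{-s}/n$. This cost is negligible when the cubes are wider than the CATE bandwidth. By contrast, a ratio that balances all of $f$ on the samples in use makes the correction zero.

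**Corollary 1 (Tuning by validation).** Hold out another $\lceil n/\log n\rceil$ trial units. Compute the trial-only learner and SF for all
$$\alpha',\beta',T\in\{1/n,2/n,\dots,n\},\qquad1/H,\ J+1,\ \log_2(1/\vartheta)\in\{1,\dots,n\},$$
omitting SF candidates with $m<q$. Clip each candidate to $[-2B,2B]$, and select the one with the least held-out squared error against $Z$. This learner attains the minimax risk in every case of Thm. 1 without knowing $\alpha,\beta,L,M,\sigma$, or $\eta$.

## 5 Examples

Table 3 evaluates the threshold for one effect modifier. The last three dimensions are the covariate counts in the designs of Jung and Yang (2026). The smoothness values are illustrative.

**Table 3.** Sample sizes for $s=1$. The larger of $N_1$ and $N_2$ is $N_\star$; we also require $N\gg n$.

| $d$ | $\alpha$ | $\beta$ | $N_1$ | $N_2$ | $b_2^{-d}$ (bound without $\Omega$) | $L^2$ drift bound needs |
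|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 5 | 2 | 3 | $n^{3/5}$ | $n^{13/30}$ | $n^{2/3}$ | $\beta>10$ |
| 10 | 1 | 2 | $n^{10/9}$ | $n$ | $n^{5/3}$ | $\beta>10$ |
| 25 | 1 | 4 | $n^{25/21}$ | $n^{29/24}$ | $n^{25/12}$ | $\beta>25$ |
| 58 | 1 | 4 | $n^{58/21}$ | $n^{31/12}$ | $n^{29/6}$ | $\beta>58$ |

Both terms of the threshold matter: $N_1$ decides the second and fourth rows, and $N_2$ decides the third. In every row the usual $L^2$ rate for the ratio is slower than the CATE rate, yet a large enough OBS makes the unknown ratio costless to first order.

## 6 Conclusion

Estimating a nonparametric density ratio cancels the PPI gain for the ATE (Prop. 2). For the CATE, the whole gain survives when the ratio is smoother than the target and $N\gg N_\star$. None of it survives when the ratio is rougher or $N\ll N_\star$ (Thm. 1). SF with validation attains the minimax constant in each case (Thm. 2, Cor. 1).

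These are first-order minimax statements. They do not exclude gains at particular laws, or finite-sample gains from using OBS outcomes in the pilot regression. We have not determined the constant when $N\asymp N_\star$, or when $\beta=\alpha$ and $M$ is small. The cases of $\alpha\le s/2$ and of an unknown trial law of $V$ also remain open.

## References

Abrevaya, J., Hsu, Y.-C., and Lieli, R. P. (2015). Estimating conditional average treatment effects. *J. Bus. Econ. Stat.* 33.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Azriel, D., Brown, L. D., Sklar, M., Berk, R., Buja, A., and Zhao, L. (2022). Semi-supervised linear regression. *J. Am. Stat. Assoc.* 117.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Stat.* 46.

Dereziński, M., Warmuth, M. K., and Hsu, D. (2022). Unbiased estimators for random design regression. *J. Mach. Learn. Res.* 23.

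Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Stat. Sinica* 6.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gu, Y. and Xia, D. (2024). Local prediction-powered inference. arXiv:2409.18321.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Jung, Y. and Yang, S. (2026). Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Stat.* 52.

Li, W., Jiang, F., and Zhang, X. (2026). Multi-source prediction-powered inference. arXiv:2606.21232.

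Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econom. Theory* 10.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. *Econom. J.* 24.

Su, J., Zhou, Y., and Huang, J. (2026). Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976.

van der Vaart, H. R. (1965). A note on Wilks' internal scatter. *Ann. Math. Stat.* 36.

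Zou, R., Witten, D., and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.

---

# Supplement

## A Proofs of the Upper Bounds

**Lemma 1.** Let $n_0\triangleq\lceil n/\log n\rceil$. On each cube $Q$ of the grid in Assumption 3, let $\widehat\mu(\cdot,a)$ be the average outcome in arm $a$, or zero if there is no such unit. Its mean squared distance from the corresponding population mean is at most $C/\{n_0P_R(Q)\}$. Hence its expected squared $L^2(P_R)$ error is at most $B(\log\log n)^{-2}+C(\log n)^d/n_0\to0$.

For $\widetilde t$, estimate the coefficients with $|k|\le\log n$ by inverse probability weighting, and clip the resulting series to $[-2B,2B]$. Its risk is at most $L^2(\log n)^{-2\alpha}+C(\log n)^s/n_0\to0$.

With $(\mu_R,\tau_V)$ in place of $(\widehat\mu,\widetilde t)$, the two moments in the lemma are at most $\sigma^2+\eta^2$ and $\sigma^2$ by Assumption 3. The $L^2$ convergence just shown completes the proof. ∎

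**Two bounds on $\mathcal A$.** The entries of $\mathcal A\chi$ are basis coefficients of the function $v\mapsto\int\chi\widehat gp_O\,dw$. Bessel's inequality gives
$$\|\mathcal A\chi\|^2\le C\int\Big(\int|\chi|\,dw\Big)^2dv\le C\|\chi\|^2.$$
If $\chi$ is supported on a cube of side $b$ and $|\chi|\le Cb^{-d/2}$, the middle expression is at most $Cb^{d-s}$.

The piecewise polynomials at scale $b$ have an orthonormal basis $(\chi_i)$ of $qb^{-d}$ such functions, under either Lebesgue measure or $P_O$. For this basis,
$$\sum_i\|\mathcal A\chi_i\|^2\le Cb^{-s}.\tag{3}$$

**Prop. 3.** Given $\mathcal F$, the first $m$ units $x_1,\dots,x_m$ of a usable cube are i.i.d. from $P_O(\cdot\mid Q)$. For any bounded $\psi:Q\to\mathbb R^q$,
$$\mathbb E\det\Big(\frac1m\sum_i\phi(x_i)\psi(x_i)^\top\Big)=\iota_m\det\mathbb E_O[\phi\psi^\top\mid Q],\qquad\iota_m\triangleq\frac{m!}{(m-q)!\,m^q}.$$
To see this, expand the determinant by linearity in each column. A term that uses one unit twice has two parallel columns and vanishes. The other terms factor by independence.

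Let $G\triangleq\mathbb E_O[\phi\phi^\top\mid Q]$. Take $\psi=\phi$, and then take $\psi$ to be $\phi$ with one entry replaced by an entry of $f$. By Cramer's rule, the numerator of Eq. (2) has conditional mean $\iota_m\det(G)(f-\Pi f)$. This proves the first identity, with
$$D\triangleq\frac{\iota_m\det G}{\max\{\det\widehat G',B^{-2q}\}}$$
on usable cubes and $D\triangleq0$ elsewhere.

The eigenvalues of $G$ lie in $[B^{-2},B^2]$, so $D\le C$. The expected count in a cube is at least $4m$, so by Chebyshev's inequality the cube is unusable with probability at most $1/m$. Also $1-\iota_m\le q^2/m$, and $\mathbb E(\det\widehat G'-\det G)^2\le C/m$ on a usable cube because $\phi$ is bounded. Together these give $\mathbb E(1-D)^2\le C/m$.

Finally, $\Pi$ is self-adjoint in $L^2(P_O)$ and commutes with multiplication by $D$. Hence $\mathbb E_R[D(f-\Pi f)]=\mathbb E_O[D(r_0-\Pi r_0)f]=\mathcal A\varrho$. ∎

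**Prop. 4.** We condition on $\mathcal F$. Let $\mathcal A^*$ be the Lebesgue adjoint of $\mathcal A$, and put
$$\Sigma\triangleq\mathbb E\widehat\Sigma=\sum_{j<J}H_j^{2\beta}\mathcal A\Pi_j\mathcal A^*\succeq0.$$
Eq. (3) and $2\beta>s$ give $\operatorname{tr}\Sigma\le CH^{2\beta-s}$.

*The ellipsoid.* Split $r_0$ at frequency $1/H_j$, and apply the Bramble–Hilbert lemma to the low-frequency part. This gives
$$\|r_0-\Pi_jr_0\|^2\le C\sum_k\langle r_0,\zeta_k\rangle^2\min\{1,(H_j|k|)^{2\lfloor\beta\rfloor+2}\}.$$
Summing geometric series yields $\sum_{j\ge0}H_j^{-2\beta}\|r_0-\Pi_jr_0\|^2\le CM^2$. Equivalence of the two $L^2$ norms gives $\|r_0-\Pi r_0\|\le B\|r_0-\Pi_0r_0\|$.

Put $\varrho_0\triangleq D(\Pi_0-\Pi)r_0$ and $\varrho_j\triangleq D(\Pi_j-\Pi_{j-1})r_0$ for $j\ge1$. Then $\Pi_j\varrho_j=\varrho_j$, and
$$\sum_jH_j^{-2\beta}\|\varrho_j\|^2\le CM^2,\qquad\Big\|\varrho-\sum_{j<J}\varrho_j\Big\|\le CMH_J^\beta .$$
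For $y\in\mathbb R^K$, the Cauchy–Schwarz inequality gives
$$\Big|y^\top\mathcal A\sum_{j<J}\varrho_j\Big|\le\sum_{j<J}\|\Pi_j\mathcal A^*y\|\,\|\varrho_j\|\le CM(y^\top\Sigma y)^{1/2}.$$
Therefore $\mathcal A\sum_{j<J}\varrho_j=\Sigma^{1/2}z$ for an $\mathcal F$-measurable $z$ with $\|z\|\le CM$.

*The estimation error.* Fix $y$ and $j$, and let $\mathsf k(x,x')\triangleq f(x)\Pi_j(x,x')f(x')^\top y$. We have $\|f(x)\|^2\le CK$ and $\|f^\top y\|\le C\|y\|$. The kernel satisfies $\int|\Pi_j(x,x')|dx\le C$ and $\int\Pi_j(x,x')^2dx\le CH_j^{-d}$, and $\Pi_j$ is an $L^2$ contraction.

Hence both one-argument conditional means of $\mathsf k$ have second moment at most $CK\|y\|^2$, and $\mathbb E\|\mathsf k\|^2\le CKH_j^{-d}\|y\|^2$. The variance formula for a two-sample U-statistic, followed by Minkowski's inequality over $j$, gives
$$\mathbb E\|(\widehat\Sigma-\Sigma)y\|^2\le C\nu^2\|y\|^2.\tag{4}$$

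*The rank.* By Weyl's inequality, the number of singular values of $\widehat\Sigma$ above $\vartheta$ is at most the number above $\vartheta/2$ for $\Sigma$ plus the number above $\vartheta/2$ for $\widehat\Sigma-\Sigma$. This is at most $2\operatorname{tr}\Sigma/\vartheta+4\|\widehat\Sigma-\Sigma\|_F^2/\vartheta^2$. Summing Eq. (4) over a basis proves the first claim.

*The drift.* Split $z$ along the eigenspaces of $\Sigma$ with eigenvalues above $\vartheta$ and at most $\vartheta$. This gives $\Sigma^{1/2}z=\Sigma y+y'$ with $\|y\|\le\|z\|/\sqrt\vartheta$ and $\|y'\|\le\sqrt\vartheta\|z\|$. Since $\|\Omega\widehat\Sigma\|\le\vartheta$,
$$\|\Omega\Sigma^{1/2}z\|\le2\sqrt\vartheta\|z\|+\|(\widehat\Sigma-\Sigma)y\|.$$
The vector $y$ is $\mathcal F$-measurable, so Eq. (4) applies to it. The remainder $\varrho-\sum_{j<J}\varrho_j$ adds at most $CMH_J^\beta$ to the norm. This proves the second claim. ∎

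**Thm. 2.** Let $\mathcal E\triangleq\mathcal Kf-D(f-\Pi f)$ and $\theta\triangleq(\theta_k)_{|k|<T}$. By Prop. 3,
$$\widehat\theta-\theta=(\mathbb P_R-\mathbb E_R)\big[\zeta(Z-\widetilde t-\widehat g)\big]+(\mathbb P_R-\mathbb E_R)\big[(\mathrm{Id}-\Omega)f+\Omega(f-\mathcal Kf)\big]-\Omega\,\mathbb E_R\mathcal E-\Omega\mathcal A\varrho.\tag{5}$$

Suppose first that only the first term is present. It is centered. The squared bias of $\widehat\tau$ is then $\sum_k(1-c_k)^2\theta_k^2\le L^2T^{-2\alpha}$. Since $\sum_kc_k^2\zeta_k^2=\sum_kc_k^2$ pointwise, Lemma 1 bounds the variance by $(\sigma^2+o(1))\sum_kc_k^2/n$. As $0\le c_k\le1$, Minkowski's inequality reduces the theorem to bounding the second moments of the other three terms.

Changing one of the $m$ units in a cube changes Eq. (2) by at most $C\sqrt K/m$ in norm. The Efron–Stein inequality thus gives $\mathbb E\|\mathcal E(x)\|^2\le CK/m$. With the $P_O$-orthonormal basis in Eq. (3),
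$$\mathbb E_O\|\Pi f\|^2=\sum_i\|\mathcal A\chi_i\|^2\le CH^{-s}.$$
Since $r_0\le B^2$ and $f-\mathcal Kf=(1-D)f+D\Pi f-\mathcal E$, it follows that
$$\mathbb E\,\mathbb E_R\|f-\mathcal Kf\|^2\le C(K/m+H^{-s}).$$
Also $\mathbb E_R\|(\mathrm{Id}-\Omega)f\|^2\le C\,\mathrm{rank}(\mathrm{Id}-\Omega)$, because $\mathbb E_R\zeta\zeta^\top=\mathrm{Id}$. Dividing these bounds by the trial sample size controls the second term of Eq. (5).

Given $\mathcal F$, the restrictions of $\mathcal E$ to the cubes are independent and centered. Hence
$$\mathbb E\|\mathbb E_R\mathcal E\|^2\le\frac{CK}m\sum_QP_R(Q)^2\le\frac{CKH^d}m\le\frac{CK}N.$$
This controls the third term. The fourth appears in $\mathtt{rem}$. ∎

**Props. 1 and 2 (upper bounds).** With $\Omega=0$, the same bias–variance calculation and the first moment bound in Lemma 1 give risk at most $L^2T^{-2\alpha}+(\sigma^2+\eta^2+o(1))\sum_kc_k^2/n$. At $T=T_n(\sigma^2+\eta^2)$, a Riemann sum turns this into $(1+o(1))\Phi_n(\sigma^2+\eta^2)$. This is also the upper bound in Thm. 1(ii) and (iii).

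If $r_0$ is known, replace $\Omega U$ by $\mathbb P_Rf$ minus the OBS average of $r_0f$. The error is then the first term of Eq. (5) plus a term with second moment $O(K/N)$. The choice $T=T_n(\sigma^2)$ gives $(1+o(1))\Phi_n(\sigma^2)$.

The coordinate $k=0$ of the trial-only learner gives the upper bound in Prop. 2. ∎

**Thm. 1(i) (upper bound).** Take $T=T_n(\sigma^2)$, so that $K\asymp h^{-s}=n\varepsilon^2$. Let $\ell\to\infty$ sufficiently slowly, with $\ell\le\log n$. Choose
$$H\asymp\ell\max(N^{-1/d},h),\qquad J\triangleq\min\{j\ge0:H_j\le b_2/\ell\}.$$
Then $m\to\infty$ and $H^{-s}=o(K)$, so the first three terms of $\mathtt{rem}$ are $o(\varepsilon^2)$. Since $b_2^\beta=\varepsilon$, so is $H_J^{2\beta}$. Next,
$$\frac{H^{2\beta-s}}K\le C\ell^{2\beta-s}\varepsilon^2\max\big\{(N_1/N)^{(2\beta-s)/d},\ h^{2(\beta-\alpha)}\big\}=o(\varepsilon^2).$$

We claim that $\nu=o(\varepsilon^2)$. If $J=0$, then $\nu=0$. Otherwise $H>b_2/\ell$. Since $b_2/h$ is a positive power of $n$, this forces $H\asymp\ell N^{-1/d}$, and so
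$$\nu\le C\ell^{d/2}\frac{\sqrt K}N\sum_{j<J}H_j^{2\beta-d/2}.$$
If $\beta<d/4$, the sum is at most $C(b_2/\ell)^{2\beta-d/2}$, which gives $\nu\le C\ell^d\varepsilon^2N_2/N$. If $\beta\ge d/4$, the sum is at most $J\le C\log n$, and $N\ge n$ gives $\nu\le C\ell^{d/2}\varepsilon^2\log n/\sqrt K$. Both bounds are $o(\varepsilon^2)$.

Now choose $\vartheta\asymp\varepsilon(H^{2\beta-s}/K+\nu)^{1/2}$. By Prop. 4, the expected rank is $o(K)$ and the mean squared drift is $o(\varepsilon^2)$. Thus $\mathtt{rem}=o(\varepsilon^2)$, and Thm. 2 gives the claim. ∎

**Cor. 1.** We use the hold-out inequality of Györfi et al. (2002, Thm. 7.1). Suppose the responses and $G$ candidates are uniformly bounded, and the candidates are independent of $n_0$ validation units. For each $\delta\in(0,1)$, the selected candidate has expected squared $L^2$ error at most $1+\delta$ times that of the best candidate, plus $C(1+\log G)/(\delta n_0)$.

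Here $\mathbb E_R[Z\mid V]=\tau_V$ and $G\le n^C$. With $\delta=1/\log n$, the added term is $o(\varepsilon^2)$. Clipping cannot increase the risk.

It remains to find a good candidate on the grid. Take $\alpha'\in[\alpha-1/n,\alpha]$. Then $|\tau_V|_{\alpha'}\le L$, and Eq. (1) changes by a factor $1+o(1)$, also after rounding $T$. In case (i), take $\beta'\in[\beta,\beta+1/n]$. For large $n$ the polynomial degree is unchanged, and the weights $H_j^{2\beta}$ change by factors $1+o(1)$. The preceding proof needs $H$ and $\vartheta$ only up to constant factors. ∎

## B Proofs of the Lower Bounds

Put $\gamma\triangleq\sigma^2+\eta^2$. We first reduce the problem to a bound on a Kullback–Leibler (KL) divergence. We then give one outcome model and three covariate designs.

**The prior.** Fix $\delta\in(0,1)$; constants below may depend on it. Let $T=T_n(\gamma)$. In this appendix, $\zeta$, $\theta$, and all sums over $k$ are restricted to $\delta T\le|k|<T$. The number of these indices is $K\asymp n\varepsilon^2$. Write $t\triangleq\theta^\top\zeta$.

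Under $\pi$, let the $\theta_k$ be independent centered normals with variances $(\gamma/n)\{(T/|k|)^\alpha-1\}$. The first-order condition in Eq. (1) gives
$$L^2=\frac{\gamma T^{2\alpha+s}}n\int|x|^\alpha(1-|x|^\alpha)_+\,dx,\qquad\Phi_n(\gamma)=\frac{\gamma T^s}n\int(1-|x|^\alpha)_+\,dx.\tag{6}$$
Because low frequencies are omitted, the mean of $|t|_\alpha^2$ under $\pi$ tends to a limit below $L^2$. Its variance is $O(1/K)$. Thus $\Theta\triangleq\{|t|_\alpha\le L\}$ has $\pi(\Theta)\to1$.

We draw $\theta$ from $\pi$ conditioned on $\Theta$. Then
$$\|\theta\|\le C\varepsilon,\qquad\|t\|_\infty\le\sqrt K\|\theta\|\le Ch^{\alpha-s/2},\qquad\sup_v\mathbb E\,t(v)^4\le C\varepsilon^4.\tag{7}$$
The last bound holds because, under $\pi$, $t(v)$ is normal with variance $O(\varepsilon^2)$.

**Lemma 2 (Change of measure).** Let $P$ be a joint law of $\theta$ and the data, $P_0$ a law of the data, and $S\in\mathbb R^K$ a statistic. Suppose that
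$$\log\mathbb E_0\exp(\theta^\top S)\le\frac{n\|\theta\|^2}{2\gamma}+o(K)\quad\text{uniformly in }\theta\in\mathbb R^K,\tag{8}$$
$$\mathrm{KL}(P\,\|\,\pi\otimes P_0)\le\mathbb E_P\Big[\theta^\top S-\frac{n\|\theta\|^2}{2\gamma}\Big]+\delta_1K.\tag{9}$$
For any estimator $\widehat\theta$, the event $E\triangleq\{(n/\gamma)\|\widehat\theta-\theta\|^2\le\sum_kc_k-\delta K\}$ satisfies $P(E)\le4\delta_1/\delta^2+o(1)$.

*Proof.* Let $\mathbb Q$ have density $\exp\{\theta^\top S-n\|\theta\|^2/(2\gamma)\}$ with respect to $\pi\otimes P_0$. By Eq. (8), its total mass $|\mathbb Q|$ is at most $\exp\{o(K)\}$.

Given the data, $\theta$ is normal under $\mathbb Q/|\mathbb Q|$, with independent coordinates of variances $\gamma c_k/n$. The conditional mean of $\exp\{-\delta n\|\widehat\theta-\theta\|^2/(2\gamma)\}$ is therefore at most
$$\prod_k(1+\delta c_k)^{-1/2}\le\exp\Big(-\frac\delta2\sum_kc_k+\frac{\delta^2K}4\Big).$$
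Markov's inequality gives $\mathbb Q(E)\le\exp(-\delta^2K/4)\,|\mathbb Q|$.

Apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|\pi\otimes P_0)+\log\mathbb E_{\pi\otimes P_0}\exp F$ to
$$F=\theta^\top S-\frac{n\|\theta\|^2}{2\gamma}+\frac{\delta^2K}4\mathbf 1_E.$$
With Eq. (9), it gives $(\delta^2K/4)P(E)\le\delta_1K+\log(2|\mathbb Q|)$. ∎

**The outcome model.** Let $u(w)\triangleq1$ for $w_1<1/2$ and $u(w)\triangleq-1$ otherwise. Put $a\triangleq\eta t/\gamma$. A design assigns to $\theta$ a possibly random pair $(p_R,p_O)$ that satisfies Assumption 2. Define
$$z(v)\triangleq\mathbb E_R[u\mid V=v],\qquad\Delta\triangleq t-\eta z.$$
In the trial, let $Y=A\eta u+\sigma\sqrt{e(1-e)}\,\Xi$, where $\Xi\in\{-1,1\}$ and
$$\mathbb E[\Xi\mid X,A]=\frac{(A-e)\Delta(V)}{\sigma\sqrt{e(1-e)}}.$$
In the OBS, use any fixed conditional law of $(A,Y)$.

Then $\tau_0=\eta u+\Delta$, so $\tau_V=t$ exactly. Every design below has $\|z\|_\infty\le n^{-c}$ for some $c>0$. For large $n$ the model is therefore well defined and lies in $\mathcal P$: the noise is at most $\sigma^2$, the heterogeneity is $\eta^2(1-\|z\|^2)$, and $u$ is a step function on the grid of Assumption 3.

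Let $P_\theta^X$ be the law of all covariates given $\theta$, mixed over the randomness of the design. For each $\delta_2\in(0,1)$, we construct a design and a law $P_0^X$, free of $\theta$, such that
$$\mathbb E\|z-a\|^2\le(C\delta_2+o(1))\varepsilon^2,\qquad\mathbb E\,\mathrm{KL}(P_\theta^X\|P_0^X)\le\frac n2\mathbb E\|a\|^2+o(K).\tag{10}$$
Here $C$ does not depend on $\delta_2$.

Extend $P_0^X$ to $P_0$ by using the outcome model with $\Delta=0$. By the chain rule and convexity of KL, the outcomes add at most $(1+o(1))\,n\,\mathbb E\|\Delta\|^2/(2\sigma^2)$ to the divergence. Conditioning the prior adds $o(1)$. Since $\Delta=\sigma^2t/\gamma+\eta(a-z)$, Eq. (10) implies
$$\mathrm{KL}(P\|\pi\otimes P_0)\le\frac n{2\gamma}\mathbb E\|\theta\|^2+(C\sqrt{\delta_2}+o(1))K.\tag{11}$$

**Design 1: a rough ratio (Thm. 1(iii)).** Take a smooth periodic $\psi(w)$ with mean zero, $|\psi|\le1$, and $\|\psi-u\|^2\le\delta_2$. Let $p_O=1$ and $p_R=r_0=1+a\psi$. Let $P_0^X$ be uniform.

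Then $z=a\int u\psi$, and each trial unit contributes at most $(1+o(1))\|a\|^2/2$ to the divergence. This gives Eq. (10).

If $\beta<\alpha$, then $|r_0|_\beta\le C_\psi T^\beta\|a\|\to0$. Suppose $\beta=\alpha$. All frequencies of $a$ are at least $\delta T\to\infty$, while $\psi$ is fixed and smooth, so
$$|r_0|_\alpha\le(1+o(1))\,|a|_\alpha\|\psi\|\le(1+o(1))\,\eta L/\gamma<M.$$
Thus Assumption 2 holds for large $n$ in both cases.

**The block construction for Designs 2 and 3.** Let $\beta>\alpha$, and let $1/b$ be an even integer. Partition the domain into cubes of side $b$. A *block* $Q$ consists of a cube on which $u=1$ and its translate by $1/2$ in $w_1$.

Take a smooth function $\psi$, compactly supported in the open unit cube, with $|\psi|\le1$, $\int\psi^2\ge1-\delta_2$, and $\int\psi\,dw=0$ for every $v$. Rescale and copy it to every small cube, keeping the name $\psi$. On block $Q$, set
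$$p_O=1+F_Q(v)\psi u,\qquad r_0=1+\rho\,\xi_Q\psi.$$
Here $\xi_Q=\pm1$ and $|F_Q|\le1/2$. Given $\theta$, the pairs $(\xi_Q,F_Q)$ are centered and independent across blocks, and blocks above the same $v$ have the same law. Each design will have
$$\rho b^{-\beta}\to0,\qquad Nb^d\to0,\qquad\rho^2b^{d-s}=o(\varepsilon^2).\tag{12}$$

The trial density on $Q$ is
$$p_R=1+F_Q\psi u+\rho\xi_Q\psi+\rho\xi_QF_Q\psi^2u.$$
For each $v$, the last three terms integrate to zero over $w$ within the block. Hence $V$ is uniform, and every block has mass $2b^d$ under both laws. Interpolation between integer orders gives $|r_0|_\beta\le C_\psi\rho b^{-\beta}\to0$, so Assumption 2 holds.

Let $\bar\psi(v)\triangleq\int\psi^2dw$ and $\widetilde a(v)\triangleq\mathbb E[\rho\xi_QF_Q(v)\mid\theta]$. Then $z(v)$ is $\bar\psi(v)$ times the average of $\rho\xi_QF_Q(v)$ over the $b^{s-d}/2$ blocks above $v$. In particular $|z|\le\rho$, which is polynomially small by Eq. (12). By Eq. (7),
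$$\mathbb E\|z-a\|^2\le C\big(\rho^2b^{d-s}+\mathbb E\|\widetilde a-a\|^2+\delta_2\varepsilon^2\big).$$

The block labels of the $n+N$ units are i.i.d. uniform and independent of $\theta$ and of the pairs $(\xi_Q,F_Q)$. Given $\theta$ and the labels, the blocks are independent. Both properties will also hold under $P_0^X$, so the divergence is a sum over blocks.

Call a unit *lone* if no other unit shares its block. Relative to the uniform law on the block, a lone OBS unit has density $1$, and a lone trial unit has density $1+\widetilde a\psi^2u$. Under $P_0^X$, both will be uniform. Lone units therefore contribute at most $(1+o(1))\,n\|\widetilde a\|^2/2$.

To obtain Eq. (10), it now suffices to check three facts:

- Eq. (12) holds.
- $\|\widetilde a\|\le\|a\|$ and $\mathbb E\|\widetilde a-a\|^2=o(\varepsilon^2)$.
- Blocks with at least two units contribute $o(K)$ to the divergence.

Below, $\ell\to\infty$ sufficiently slowly with $\ell\le\log n$, and $\mathrm{clip}_c$ is truncation to $[-c,c]$.

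**Design 2: one shared pattern (Thm. 1(ii), $N\ll N_2$).** Let $\rho\triangleq\ell\varepsilon$ and $b\asymp\ell^{2/\beta}b_2$. Since $N_2^2b_2^d\asymp K$, we can arrange $N^2b^d=o(K)$. Then $Nb^d\to0$ and $\rho b^{-\beta}\asymp1/\ell$. Also $b^{d-s}$ is polynomially small, so Eq. (12) holds.

Let $\xi_Q$ be a fair sign and $F_Q\triangleq\xi_Q\,\mathrm{clip}_{1/2}(a/\rho)$. Then $\widetilde a=\mathrm{clip}_{\rho/2}(a)$, and Eq. (7) gives
$$\mathbb E\|\widetilde a-a\|^2\le4\rho^{-2}\,\mathbb E\int a^4\le C\varepsilon^2/\ell^2.$$

Take $P_0^X$ to be uniform. All densities are at most $2$, so a block with $j$ units contributes at most $j\log2$. The expected number of units that are not lone is at most $2(n+N)^2b^d=o(K)$.

**Design 3: independent patterns (Thm. 1(ii), $N\ll N_1$).** Let $b\asymp\ell^{(4+s)/(2\beta-s)}b_1$, with $Nb^d\to0$. Divide the $V$-range of each block into $K_b\triangleq(b/h')^s$ cubes $I$ of side $h'\asymp h/\ell$. Put $\rho\triangleq\ell\varepsilon\sqrt{K_b}$. Then
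$$\rho b^{-\beta}\asymp\ell^{1+s/2}(b_1/b)^{\beta-s/2}\asymp1/\ell,\qquad\rho^2b^{d-s}\le C\ell^{2+s}\varepsilon^2K/N=o(\varepsilon^2),$$
so Eq. (12) holds.

Let $a_I$ be the average of $a$ on $I$, and $\bar a$ the resulting step function. Poincaré's inequality gives $\|\bar a-a\|\le Ch'T\|a\|\le C\varepsilon/\ell$. In each block, draw independent fair signs $\varsigma_I$. Set $F_Q\triangleq\varsigma_I/2$ on $I$, and draw $\xi_Q$ with
$$\mathbb E[\xi_Q\mid\varsigma]=\mathrm{clip}_1\Big(\frac2\rho\sum_I\varsigma_Ia_I\Big).$$

*The mean.* Fix $I$. Let $x\triangleq2a_I/\rho$ and $y\triangleq(2/\rho)\sum_{I'\ne I}\varsigma_{I'}a_{I'}$. On $I$, given $\theta$,
$$\widetilde a=\frac\rho4\,\mathbb E[\mathrm{clip}_1(y+x)-\mathrm{clip}_1(y-x)].$$
This lies between $0$ and $a_I$, so $\|\widetilde a\|\le\|a\|$. Moreover,
$$(\widetilde a-a_I)^2\le a_I^2\,\Pr(|y|+|x|>1)\le\frac{8a_I^2}{\rho^2}\sum_{I'}a_{I'}^2.$$
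By Eq. (7), the expectation of the right side is at most $CK_b\varepsilon^4/\rho^2=C\varepsilon^2/\ell^2$. Thus $\mathbb E\|\widetilde a-a\|^2=o(\varepsilon^2)$.

*The divergence.* Take $P_0^X$ to be the same mixture with $a=0$, under which $\xi_Q$ is independent of $F_Q$. For a block with $j$ units at $x_1,\dots,x_j$, the joint density relative to the uniform law is
$$\Lambda_a=\mathbb E\Big[\prod_{i\le j}\{1+F_Q(v_i)\psi(x_i)u(w_i)\}\prod_{i\text{ in trial}}\{1+\rho\xi_Q\psi(x_i)\}\Big]\ge4^{-j}.$$

Since $\xi_Q^2=1$, the second product equals $\lambda_0+\lambda_1\xi_Q$, where $\lambda_0$ and $\lambda_1$ depend only on the positions. Here $|\lambda_1|\le2^j\rho$, and $\lambda_1=0$ if the block has no trial unit. The law of $F_Q$ does not depend on $a$, so the $\lambda_0$ term cancels in $\Lambda_a-\Lambda_0$.

The first product is at most $(3/2)^j$, and it depends only on the signs of the occupied cubes $I$. Because $\mathrm{clip}_1$ is odd and 1-Lipschitz, the conditional mean of $\xi_Q$ given these signs is at most $(2/\rho)\sum_i|\bar a(v_i)|$ in absolute value. Hence
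$$|\Lambda_a-\Lambda_0|\le2\cdot3^j\sum_{i\le j}|\bar a(v_i)|.$$

Bounding KL by the $\chi^2$ divergence, such a block contributes at most $C^j$ times the average of $a^2$ on $Q$. It contributes nothing if it has no trial unit. A union bound over a trial unit and one other unit gives
$$\mathbb E\big[C^j\mathbf 1\{j\ge2,\ Q\text{ has a trial unit}\}\big]\le n(n+N)(2Cb^d)^2(1+2Cb^d)^{n+N}=O(nNb^{2d}).$$
Summing over the blocks gives $O(nNb^d\|a\|^2)=o(K)$.

**The statistic.** In Design 1, call every trial unit lone. In all three designs, let
$$Z^\circ\triangleq\eta u+\frac{\sigma(A-e)\Xi}{\sqrt{e(1-e)}},\qquad S'\triangleq\frac1\gamma\sum_{i\text{ lone, in trial}}\zeta(V_i)Z_i^\circ,\qquad S\triangleq S'\,\mathbf 1\{\|S'\|\le n\varepsilon\log n\}.$$

*Eq. (8).* Under $P_0$, given the labels and the $V_i$, the scores $Z_i^\circ$ of lone units are independent, bounded, and centered, with variance $\gamma$. For any $\theta$ with $\|t\|_\infty\le1$, a lone trial unit therefore contributes to $\mathbb E_0\exp(\theta^\top S')$ a factor of at most
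$$\exp\{(1+C\|t\|_\infty)\,t(V_i)^2/(2\gamma)\}.$$
In Designs 2 and 3, average this factor over the unit's block. The result is at least one, so we may include the same factor for trial units that are not lone. We then average over the i.i.d. labels. In Design 1, we average directly over the $V_i$. In each case,
$$\log\mathbb E_0\exp(\theta^\top S')\le(1+C\|t\|_\infty)\frac{n\|\theta\|^2}{2\gamma}.$$

If $\|\theta\|\le2\gamma\varepsilon\log n$, then $\|t\|_\infty\le Ch^{\alpha-s/2}\log n$, so the extra term is $o(K)$. Eq. (8) follows from $\exp(\theta^\top S)\le1+\exp(\theta^\top S')$. For larger $\theta$, the truncation gives $\theta^\top S\le n\|\theta\|^2/(2\gamma)$ directly.

*Eq. (9).* Under $P$, condition on $\theta$ and the densities. Then $\mathbb E_R[Z^\circ\mid X]=\tau_0$, so $\mathbb E_R[\zeta Z^\circ]=\theta$. All blocks have the same mass, so being lone is independent of a unit's own data. Its probability is $1-o(1)$ by Eq. (12). Hence $\mathbb ES'=(1-o(1))\,n\theta/\gamma$.

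In Design 1, each off-diagonal term of $\gamma^2\mathbb E\|S'\|^2$ equals $\|\theta\|^2$. In Designs 2 and 3, it equals
$$(1-4b^d)^{n+N-2}\Big(\|\theta\|^2-\sum_Q\big\|\mathbb E_R[\zeta Z^\circ\mathbf 1_Q]\big\|^2\Big)\le\|\theta\|^2.$$
Thus $\mathbb E\|S'\|^2\le C(nK+n^2\|\theta\|^2)\le Cn^2\varepsilon^2$, and
$$\mathbb E|\theta^\top(S-S')|\le\frac{C\varepsilon\,\mathbb E\|S'\|^2}{n\varepsilon\log n}=o(K).$$
It follows that $\mathbb E_P[\theta^\top S]=n\,\mathbb E\|\theta\|^2/\gamma+o(K)$. With Eq. (11), this proves Eq. (9) with $\delta_1=C\sqrt{\delta_2}+o(1)$.

**Thm. 1(ii) and (iii) (lower bounds).** Both $N_1$ and $N_2$ are powers of $n$, so in case (ii) either Design 2 or Design 3 applies. Design 1 applies in case (iii).

For any $\widehat\tau$, let $\widehat\theta$ be its vector of coefficients. Then $\|\widehat\tau-\tau_V\|\ge\|\widehat\theta-\theta\|$. Lemma 2 gives
$$\mathfrak R_{n,N}\ge\frac\gamma n\Big(\sum_kc_k-\delta K\Big)_+\Big(1-\frac{C\sqrt{\delta_2}}{\delta^2}-o(1)\Big).$$
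Let $n\to\infty$, then $\delta_2\to0$, then $\delta\to0$. By Eq. (6), $\liminf\mathfrak R_{n,N}/\Phi_n(\gamma)\ge1$. ∎

**Prop. 1 and Thm. 1(i) (lower bounds).** For trial-only estimators, use the trial law of Design 1 and set $p_O=p_R$. Then $r_0\equiv1$, so Assumption 2 holds for every $\beta$. The same proof, applied to the trial data alone, gives the bound $(1-o(1))\Phi_n(\sigma^2+\eta^2)$.

For the other two bounds, run Design 1 with $\eta$ replaced by $0$. Then $p_R=p_O=r_0\equiv1$ and $\gamma=\sigma^2$. The bound $(1-o(1))\Phi_n(\sigma^2)$ therefore holds even when $r_0$ is known. ∎

**Prop. 2 (lower bound).** Use Design 1 with the constant function $t\equiv\theta_0$, where $|\theta_0|\le n^{-1/4}$. Then $|r_0|_\beta\to0$ for every $\beta$, and the OBS law does not depend on $\theta_0$. The Fisher information of one trial unit converges uniformly to
$$\frac{\eta^2}{\gamma^2}\int\psi^2+\frac1{\sigma^2}\Big(1-\frac{\eta^2}\gamma\int u\psi\Big)^2.$$
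This tends to $1/\gamma$ as $\delta_2\to0$. A squared-cosine prior on the interval has Fisher information $O(n^{1/2})$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of the sum of the expected sample information and the prior information. This gives $(\gamma-o(1))/n$. ∎
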